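# Exact simulation of scalar diffusions from scale and speed, at a universally bounded expected cost in equilibrium

Claude

*Autonomous unpublished manuscript*

*Keywords:* conditioned diffusions; exact simulation; Krein strings; rejection sampling; speed measure

We give an exact sampler for regular, non-explosive diffusions on an open interval. It evaluates the scale function, the distribution function of the speed measure and their inverses, and solves a monotone equation in these functions to within a factor of four. Each such operation counts as one step. For a positive recurrent diffusion in equilibrium, the expected cost of a transition is bounded by an absolute constant, whatever the diffusion and the horizon, and so is that of inserting a midpoint. From a fixed starting point, the expected cost of its transition stays bounded as the horizon grows. A lower bound shows that these conclusions cannot extend to all non-explosive diffusions. For a class of confining drifts, including the ergodic logistic growth model, a version that evaluates only the drift and its antiderivative reaches time $T$ at expected cost $O(\log^2T)$.

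## 1. Introduction

Consider the stochastic differential equation

$$\mathrm dX_t=\alpha(X_t)\,\mathrm dt+\mathrm dB_t,\qquad X_0=x, \tag{1}$$

and let $A$ be an antiderivative of $\alpha$. Beskos and Roberts (2005) showed that $X_T$ can be drawn without discretization error when $\alpha^2+\alpha'$ is bounded. The algorithm EA2 of Beskos, Papaspiliopoulos and Roberts (2006) lets this function be unbounded above in one tail. Beskos, Papaspiliopoulos and Roberts (2008) and Chen and Huang (2013) removed the restriction on the other tail. Further constructions deal with a skew point (Étoré and Martinez 2013), an entrance boundary (Jenkins 2013) and a jump in the drift (Papaspiliopoulos, Roberts and Taylor 2016).

These methods reach a distant horizon by joining short steps, so their work grows at least linearly in $T$. It also grows with the size of the coefficients. The multivariate sampler of Blanchet and Zhang (2020) has infinite expected cost. Blanchet, Jin and Liu (2026) obtain expected cost linear in $T$ for uniformly elliptic equations whose coefficients and first derivatives are bounded. They also prove this order to be minimax optimal when only point values of the coefficients are available. Long steps can be taken in models with an explicit transition expansion (Jenkins and Spanò 2017). For general speed measures, the schemes of Ankirchner, Kruse and Urusov (2020) and Anagnostakis, Lejay and Villemonais (2023) are approximate.

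We show that, for positive recurrent scalar diffusions, the cost need not grow with the horizon. We use the unit-cost operations (P1) and (P2) of Section 2.1, which involve only the scale function and the speed measure. Our main result, Theorem 3, bounds the expected cost for every regular non-explosive diffusion on an open interval by a moment of a single quantity, the logarithmic growth of the speed mass within reach of the process. The constants are absolute, and no smoothness, ellipticity or growth condition is imposed. In equilibrium the moment is itself bounded by an absolute constant. Thus $n$ values of any stationary diffusion of this kind, at any prescribed times, cost at most $Cn$ on average.

Operations (P1) and (P2) supply more information than point values of the drift. We therefore also give a version that evaluates only $\alpha$ and $A$. For the confining drifts of Section 5 it reduces the linear cost of EA2 to $O(\log^2T)$. Our constants are effective but large, and we make no claim about practical running times.

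In place of Brownian proposals we use a randomized inversion of the resolvent. Several of the ingredients are known. Grids adapted to the product of scale and speed appear in Anagnostakis *et al.* (2023). We invert along a hyperbola (Weideman and Trefethen 2007) with a randomly shifted rule (Cranley and Patterson 1976). Bias is removed by random telescoping (Rhee and Glynn 2015) and by random Taylor expansion (see, for example, Cesa-Bianchi, Shalev-Shwartz and Shamir 2010). Our acceptance test is related to the series method (Devroye 1986) and to Łatuszyński *et al.* (2011), and choices between unknown weights are Bernoulli races (Dughmi *et al.* 2017). The contribution here is a sampler for which all the estimates are uniform over diffusions.

Section 2 builds a coin whose success probability is proportional to the transition density. Section 3 gives the algorithm, and Section 4 gives upper and lower bounds on the cost. Section 5 treats confining drifts and the logistic growth model, Section 6 treats bridges, and Section 7 concludes. The propositions are proved in the Appendix.

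## 2. Retrospective coins for transition densities

Throughout, $X$ is a regular diffusion on an open interval $I$, without killing and with inaccessible endpoints. We call such a process *conservative*. Its scale function $s$ and speed measure $m$ are normalized so that the generator is $(\mathrm d/\mathrm dm)(\mathrm d/\mathrm ds)$. For (1),

$$s(\mathrm dy)=e^{-2A(y)}\mathrm dy,\qquad m(\mathrm dy)=2e^{2A(y)}\mathrm dy .$$

In general both measures may be singular, and $m$ may have atoms. Unless stated otherwise, $c$ and $C$ denote positive absolute constants that may change from line to line, also when they appear as exponents.

### 2.1. Operations and cells

Let $M$ be the right-continuous distribution function of $m$ with $M(x)=0$. Its inverse $y(u)=\inf\{z:M(z)\ge u\}$ is a continuous non-decreasing map from $\mathcal U=(\inf M,\sup M)$ onto $I$. Put $S=s\circ y$.

We work with exact real numbers. Arithmetic, comparisons, elementary functions and uniform draws have unit cost, as do the following operations.

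**(P1)** Evaluate $s$, $s^{-1}$, $M$ or $y$ at a point.

**(P2)** Given $u\in\mathcal U$, a direction and $T>0$, return by a fixed measurable rule a point $v$ in that direction with $T/4\le|v-u|\,|S(v)-S(u)|\le T$.

The product in (P2) is continuous and monotone in $v$. It tends to infinity, because scale or speed is infinite near an inaccessible endpoint. So $v$ exists.

We work on $\mathcal U$, where an atom of $m$ is spread over an interval. On $\mathcal U$ we write $m$ for Lebesgue measure and $s$ for the Stieltjes measure of $S$. Both are atomless, and $y$ maps them to the original measures. Functions on $I$ are regarded as functions on $\mathcal U$. Replacing $s$ by $s/T$, we take $T=1$ in all constructions.

Starting from $u_0=0$, repeated use of (P2) gives *cells* $J_j=[u_j,u_{j+1})$, $j\in\mathbf Z$, with

$$1/4\le s(J_j)\,m(J_j)\le1. \tag{2}$$

They are constructed only as needed. By the Cauchy–Schwarz inequality, a union $J$ of $n$ cells has $s(J)m(J)\ge n^2/4$, so the cells cover $\mathcal U$. For $u\in J_i$ and $v\in J_j$, put $k(u,v)=1+|i-j|$.

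### 2.2. The resolvent

We use the following classical facts (Itô and McKean 1965: Chapter 4; Borodin and Salminen 2002: Chapter II). The transition density $p_t(u,v)$ with respect to $m$ is positive, symmetric and jointly continuous, and $p_t(v,v)$ is non-increasing in $t$. If $\tau_v$ is the hitting time of $y(v)$, then

$$p_t(u,v)=\mathrm E_u[p_{t-\tau_v}(v,v);\ \tau_v<t]. \tag{3}$$

For $u\le v$, let $Q_t(u,v)=\int_{w>v}p_t(u,w)\,m(\mathrm dw)$. Write $G_\lambda$ and $H_\lambda$ for the Laplace transforms in $t$ of $p_t$ and $Q_t$, and put $G=G_1$, $H=H_1$. Thus $G(u,v)m(\mathrm dv)$ is the law of the process at an independent exponential time of mean one.

In the original coordinates and time scale, define the *mass within reach* of $z\in I$ by

$$\mu_T(z)=\int_I\mathrm E_w[e^{-\tau_z/T}]\,m(\mathrm dw). \tag{4}$$

After the normalization $T=1$ we write $\mu$. By (3), $G_\lambda(u,v)=\mathrm E_u[e^{-\lambda\tau_v}]G_\lambda(v,v)$. Integrating in $u$ gives $\mu(v)=1/G(v,v)$.

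**Proposition 1.** *If $v\in J_j$, then $\mu(v)\ge m(J_j)/3$, and $m(J_j)G(u,v)\le3H(u,u_j)$ for $u\le u_j$. For all $u$ and $v$,*

$$G(u,v)^2\le\frac{(4/5)^{k(u,v)-2}}{\mu(u)\mu(v)}. \tag{5}$$

Inequality (5) is an estimate of the type of Combes and Thomas (1973). The next proposition contains most of the analysis.

**Proposition 2.** *Let $u\le v$, $k=k(u,v)$ and $t\in[1/3,1]$. Let $(h,F(\lambda))$ be either $(p_t(u,v),G_\lambda(u,v))$ or $(Q_t(u,v),H_\lambda(u,v))$. Suppose that the cells of $u$ and $v$ have been located.*

*(a) At cost $Ck^2$ we can compute a number $\bar h$, not depending on $t$, such that*

$$2h\le C_0k^4F(1)\le\bar h\le2C_0k^4F(1),$$

*where $C_0\ge1$ is an absolute constant.*

*(b) For $0<\varepsilon\le1/2$ we can generate a random variable with mean $h$ that always lies within $\varepsilon F(1)$ of $h$. The expected cost is at most $C\varepsilon^{-1}(k+\log(1/\varepsilon))^C$.*

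Left tails are handled by reflection.

### 2.3. The coin

As in retrospective rejection sampling, we draw the deciding uniform variable first and compute only as much as it requires.

**Theorem 1.** *In the setting of Proposition 2, an event of probability $h/\bar h$ can be simulated at expected cost at most*

$$C\{k+\log^+(F(1)/h)\}^C .$$

*Proof.* Put $p=h/\bar h\in(0,1/2]$. Proposition 2 supplies independent variables $Y_j,Y_j'$, $j\ge1$, with mean $p$ and within $2^{-j}$ of $p$. Draw a uniform variable $U$, and for $j=1,2,\ldots$ proceed as follows. Generate $Y_j$. If $U>Y_j+2^{1-j}$, report failure. Otherwise, if $Y_j\ge2^{1-j}$, generate $Y_j'$ and stop, reporting success exactly when $U\le Y_j'$.

Let $N$ be the first $j$ with $Y_j\ge2^{1-j}$. Then $N\le\lceil\log_2(3/p)\rceil$ and $p\ge2^{-N}$. Hence $Y_N'$ lies in $[0,1]$ and has mean $p$. An early failure at $j\le N$ implies $U>p+2^{-j}\ge Y'_N$. So success occurs exactly when $U\le Y_N'$, which has probability $p$.

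Level $j+1$ is reached only if $U<2^{2-j}$. Level $j$ therefore contributes at most $C(k+j)^C$ to the expected cost. Sum over $j\le\lceil\log_2(3/p)\rceil$ and use Proposition 2(a). □

We call this experiment *the coin for $h$*.

## 3. The exact algorithm

Write $p(v)=p_1(u_0,v)$ and $Q_j=Q_1(u_0,u_j)$ for $j\ge0$, and let $Q_0^-=1-Q_0$ be the left tail. Bars denote the bounds of Proposition 2(a). Put $Z_j=32\bar Q_j$. Propositions 1 and 2(a) give

$$\bar Q_{j+1}\le Z_j,\qquad m(J_j)\bar p(v)\le6\bar Q_j\le Z_j/2\quad(v\in J_j). \tag{6}$$

**Cell Algorithm**

1. *Choose right or left with probabilities proportional to $\bar Q_0$ and $\bar Q_0^-$, and flip the coin for that tail. Repeat until a coin succeeds. The steps below are for the right side; those for the left are their mirror image. Set $j=0$.*
2. *Go to step 3 or step 4, with equal probabilities.*
3. *With probability $\bar Q_{j+1}/Z_j$, flip the coin for $Q_{j+1}$, and on success increase $j$ by one. Go to step 2.*
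4. *Draw $v$ from $m$ normalized on $J_j$. With probability $m(J_j)\bar p(v)/Z_j$, flip the coin for $p(v)$, and on success output $y(v)$ and stop. Otherwise go to step 2.*

**Theorem 2.** *For every conservative diffusion accessed through (P1) and (P2), every $x\in I$ and every $T>0$, the Cell Algorithm stops almost surely and its output has the law of $X_T$.*

*Proof.* Step 1 selects the right side with probability $Q_0$. A round at stage $j$ advances with probability $Q_{j+1}/(2Z_j)$, and stops in $\mathrm dv\subset J_j$ with probability $p(v)m(\mathrm dv)/(2Z_j)$. These probabilities add up to $Q_j/(2Z_j)>0$. By induction, stage $j$ is reached with probability $Q_j$, and the algorithm stops in $\mathrm dv$ with probability $p(v)m(\mathrm dv)$. The same holds on the left, and $\int p\,\mathrm dm=1$. □

## 4. The cost of the algorithm

A coin is expensive when the density is much smaller than the resolvent. We therefore need to control

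$$\ell_t(u,v)=\log^+\{G(u,v)/p_t(u,v)\}.$$

Let $V$ have law $G(u,v)m(\mathrm dv)$, and put

$$W=\log\{\mu(V)/\mu(u)\},\qquad D_q(u)=1+\mathrm E[(W^+)^q].$$

In the original terms, $W=\log\{\mu_T(X_\sigma)/\mu_T(X_0)\}$, where $\sigma$ is an independent exponential time of mean $T$. In particular, $D_q$ does not depend on the cells.

**Proposition 3.** *For every $u$, $t\in[1/3,1]$, $q\ge1$ and every system of cells satisfying (2),*

$$\mathrm E[e^{-W/2}]\le C,\qquad \mathrm E\big[\{k(u,V)+\ell_t(u,V)\}^q\big]\le C_qD_{2q}(u),$$

*where $C_q$ depends only on $q$.*

**Theorem 3.** *There are absolute constants $C$ and $q$ with the following properties. For every conservative diffusion accessed through (P1) and (P2), every $x$ and every $T$, the expected cost of the Cell Algorithm is at most*

$$C\left(1+\mathrm E_x\left[\left(\log^+\frac{\mu_T(X_\sigma)}{\mu_T(x)}\right)^q\right]\right). \tag{7}$$

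*Suppose also that $X$ is positive recurrent, that is, $m(I)<\infty$, and let $\pi=m/m(I)$.*

*(a) The expected cost from $x$ is at most $C\{1+\log(m(I)/\mu_T(x))\}^q$. This bound is non-increasing in $T$ and tends to $C$.*

*(b) If the given starting point $X_0$ has density $h_0$ with respect to $\pi$, the expected cost is at most $C(1+\mathrm E[(\log^+h_0(X_0))^q])$ for every $T$. In equilibrium it is at most $C$.*

*Proof.* Consider the right side. By the proof of Theorem 2, the unconditional expected number of rounds at stage $j$ is $Q_j\cdot2Z_j/Q_j=2Z_j$. The coin for $Q_j$ is flipped $\bar Q_j$ times on average, including the case $j=0$. Coins for $p(v)$ with $v\in\mathrm dv$ are flipped $\bar p(v)m(\mathrm dv)$ times on average. Apart from its coin, a round costs at most $C(j+1)^2$.

Write $H_j=H(u_0,u_j)=\mathrm P[V>u_j]$, $k=k(u_0,V)$ and $\ell=\ell_1(u_0,V)$. Theorem 1 bounds the expected cost by

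$$C\sum_{j\ge0}(j+1)^CH_j\{1+\log^+(H_j/Q_j)\}^C+C\,\mathrm E[(k+\ell)^C].$$

Jensen's inequality gives

$$Q_j/H_j\ge\mathrm E[e^{-\ell}\mid V>u_j]\ge\exp(-\mathrm E[\ell\mid V>u_j]).$$

A second application gives $H_j\{1+\log^+(H_j/Q_j)\}^C\le\mathrm E[(1+\ell)^C;\,V>u_j]$. Since $V>u_j$ implies $j<k$, the whole cost is at most $C\,\mathrm E[(k+\ell)^C]$. The left side is the same, and Proposition 3 yields (7).

For (a), definition (4) shows that $\mu_T\le m(I)$ and that $\mu_T(x)$ is non-decreasing in $T$. By recurrence its limit is $m(I)$.

For (b), symmetry of $G$ makes $(X_0,X_\sigma)$ exchangeable under $\mathrm P_\pi$. Hence $W$ and $-W$ have the same law, and

$$\mathrm E_\pi[e^{W/2}]=\mathrm E_\pi[e^{-W/2}]\le C .$$

Under the initial density $h_0$ it follows that $\mathrm E[e^{W/2}/h_0(X_0)]\le C$. So the positive part of $W-2\log h_0(X_0)$ has a bounded $q$th moment. Now average (7). □

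By the Markov property, a stationary diffusion can be sampled at any $n$ prescribed times, given $X_0$, at expected cost at most $Cn$. The algorithm need not know $m(I)$, a mixing rate, or whether the process is recurrent.

### 4.1. A lower bound for each diffusion

The second term in (7) cannot be dropped. In this subsection (P2) returns the unique $v$ for which the product equals the requested value. Let $N_T$ be the number of points $y(u_j)$, $j\ne0$, in the closed interval with endpoints $x$ and $X_T$.

**Theorem 4.** *Fix $I$, $x$ and $T$. Suppose that an algorithm sees the diffusion only through (P1) and (P2), and samples $X_T$ exactly for every conservative diffusion on $I$. Then, for each such diffusion, its expected number of calls is at least $c\,\mathrm E_x[N_T]-C$.*

*Proof.* Take $T=1$. For $i\ge0$, let $O_i=(y(u_{18i}),y(u_{18i+18}))$ and $b_i=\mathrm P[X_1\ge y(u_{18i})]$. The block $O_i$ contains the image of sixteen cells, so $s(O_i)m(O_i)\ge64$.

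Form a second diffusion by halving $m$ on $O_i$ and placing the removed mass at the midpoint $z$ of $O_i$ in natural scale. We mark its probabilities with primes. Started at $z$, it spends at $z$, before leaving $O_i$, an exponential time of mean $\{m(O_i)/2\}\{s(O_i)/4\}\ge8$. It therefore leaves within one unit of time with probability at most $1/8$. Consequently

$$b'_{i+1}\le\tfrac18\mathrm P'[\tau_z\le1],\qquad b_i'\ge\tfrac78\mathrm P'[\tau_z\le1].$$

The argument and the answer of a call correspond to at most two points of $I$. If neither is in the closure of $O_i$, the answer is the same for both diffusions. Let $q_i$ be the probability, for the original diffusion, that some call involves this closure. Running the algorithm on both diffusions with the same random numbers shows that the two laws of $X_1$ are within $q_i$ in total variation.

Hence $b_{i+1}-q_i\le(b_i+q_i)/7$, that is, $8q_i\ge7b_{i+1}-b_i$. Summing over $i<n$ and letting $n\to\infty$ gives $8\sum_{i\ge0} q_i\ge6\sum_{i\ge1}b_i-1$. With the blocks on the left included, the $q_i$ add up to at least $(6\,\mathrm E\lfloor N_1/18\rfloor-2)/8$. A call involves at most four closed blocks, and the result follows. □

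For Brownian motion with large drift $\theta$ and $T=1$, the cells have length $\theta^{-1}\operatorname{arsinh}(\theta/\sqrt2)$. The lower bound is then of order $\theta^2/\log\theta$, while $W=2\theta(X_\sigma-x)$ is of order $\theta^2$. So growth like a power of $W$ is unavoidable in (7).

There are also smooth non-explosive equations (1) on which every such algorithm has infinite expected cost. Take $x=0$ and a smooth $\alpha\ge0$ that vanishes on $(-\infty,0]$ and on each $[n+\frac12,n+1]$, and equals $\theta_n$ on $[n+\frac18,n+\frac38]$, $n\ge0$. The driftless stretches prevent explosion, and $\mathrm P[X_1>n+1]\ge\mathrm P[B_1>n+1]$. The number of cells in the $n$th fast stretch tends to infinity with $\theta_n$. Thus $\mathrm E[N_1]=\infty$ if the $\theta_n$ grow fast enough.

## 5. Application: confining drifts and logistic growth

We now dispense with (P1) and (P2). Call a locally Lipschitz drift $\alpha$ on $\mathbf R$ *confining* if, for some $L\ge1$ and almost every $z$ with $|z|\ge L$,

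$$\alpha(z)\operatorname{sgn}z\le-1/L,\qquad|\alpha(z)|\le L(1+|A(z)|)^L,\qquad|\alpha'(z)|\le L\alpha(z)^2. \tag{8}$$

Every polynomial of odd degree with negative leading coefficient is confining, although $\alpha^2+\alpha'$ is then unbounded in both tails.

**Theorem 5.** *Let $\alpha$ be confining, with $L$ and local Lipschitz bounds known, and fix $x$. Using only evaluations of $\alpha$ and $A$ and elementary operations, the solution of (1) can be sampled exactly at time $T\ge2$ at expected cost $O(\log^2T)$. The implied constant does not depend on $T$.*

*Proof.* In this proof constants may depend on $\alpha$, $A$, $x$ and the known bounds. By (8) the diffusion is conservative and $m(\mathbf R)<\infty$. Since $m$ has no atoms, points can be recorded in the original coordinate. The algorithm uses (P1) and (P2) for three purposes only: to build cells, to draw $v$ in step 4, and to build the meshes described before Lemma 5 in the Appendix.

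*A grid.* Construct a grid $(z_i)$ outwards from $z_0=x$ such that on each grid interval the squared length times the Lipschitz constant of $\alpha$ is at most one. Beyond a bounded set, use steps of length $\epsilon/|\alpha(z_i)|$ with $\epsilon=1/(2L)$. There $1/\alpha$ is $L$-Lipschitz, so $|\alpha|/|\alpha(z_i)|\in[2/3,2]$ over a step. Hence the step is permitted, and $A$ falls along it by an amount in $[2\epsilon/3,2\epsilon]$. By (8), the $i$th step has length at least $c(1+|i|)^{-C}$.

*Cells and proposals.* The linear interpolant of $A$ on the grid is within $1/8$ of $A$. It defines piecewise exponential measures $s^*$ and $m^*$ whose densities are within factors $e^{\pm1/4}$ of those of $s$ and $m$. Define cells by $s^*(J)m^*(J)=T/2$, which implies (2) after normalization. An endpoint is found by moving along the grid and solving a quadratic equation in the last interval.

In step 4, draw $v$ from $m^*$ and replace $m(J_j)$ by $m^*(J_j)(\mathrm dm/\mathrm dm^*)(v)\le2m(J_j)$. By (6) this still gives a probability, and the law of a round is unchanged.

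*Meshes.* Suppose that a cell meets $\Gamma$ grid intervals and a mesh of precision $\nu$ is required. Put $n=\lceil C\Gamma\nu\rceil$. Divide each grid interval into $n$ equal parts, and cut also at the $n$-quantiles of $m^*$ in the cell. On each piece, let the reference measures come from the linear interpolant of $A$ on that piece, whose error is at most $1/(8n^2)$. In the notation of the Appendix we may take $\eta=ab+n^{-2}$. These numbers add up to at most $C/n+C\Gamma/n\le1/\nu$. The mesh has $O(\Gamma^2\nu)$ pieces.

*Counting.* Let $\Gamma_k$ be the number of grid intervals meeting the cells $J_j$, $|j|\le k$, where $k\ge1$. If a cell on the right contains grid intervals $i,\ldots,i+n$, then the product of the speed mass of the first and the scale mass of the last gives

$$T\ge c(1+i+n)^{-C}e^{\epsilon n}.$$

The same holds on the left. Hence $\Gamma_k\le Ck\log(T\Gamma_k)$, and so $\Gamma_k\le Ck^2\log T$.

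An operation involving only these cells thus costs at most $Ck^4\log^2T$ times as much as before. In Lemma 5 the number of extra cells has a geometric tail. So the cost bounds of Proposition 2 and Theorems 1 and 3 persist, with larger exponents and an extra factor $C\log^2T$. Theorem 3(a) and the monotonicity of $\mu_T(x)$ finish the proof. □

The logistic growth model

$$\mathrm dY_t=rY_t(1-Y_t/K)\,\mathrm dt+\beta Y_t\,\mathrm dB_t,\qquad r,K,\beta>0,$$

takes the form (1) under $X=-\beta^{-1}\log Y$, with

$$\alpha(z)=\frac\beta2-\frac r\beta+\frac r{\beta K}e^{-\beta z}.$$

It is positive recurrent exactly when $2r>\beta^2$. In that case $\alpha$ has a negative limit and $\alpha'\to0$ at $+\infty$. At $-\infty$ we have $\alpha\to\infty$, $|A|\sim\alpha/\beta$ and $|\alpha'|\sim\beta\alpha$. So (8) holds.

The implementation of EA2 in Beskos *et al.* (2006: Section 5) uses a Poisson rate of at least $r^2/(2\beta^2)$. It therefore needs at least $r^2T/(2\beta^2)$ points on average, and was reported to be slow for large $r/\beta$. When $2r>\beta^2$, Theorem 5 gives $O(\log^2T)$ for fixed parameters. With (P1) and (P2), Theorem 3(b) bounds the equilibrium cost uniformly in $T$ and in all such $r$, $K$ and $\beta$.

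## 6. Bridges and the refinement of skeletons

A skeleton produced by EA2 can be filled in afterwards. The same is true here, although the filling must consult the diffusion.

**Theorem 6.** *For every conservative diffusion accessed through (P1) and (P2), all $x,x'\in I$ and $0<t<T$, the law of $X_t$ given $X_0=x$ and $X_T=x'$ can be sampled exactly in almost surely finite time. If $X$ is positive recurrent and the endpoints are those of the stationary process, the expected cost, averaged over the endpoints, is at most*

$$C\log\frac{T}{\min(t,T-t)} .$$

*Proof.* Take $T=1$, and suppose first that $t\in[1/3,2/3]$. We treat $u'=M(x')\ge u_0$; the other case is its mirror image. Put $k_0=k(u_0,u')$, and let $\delta_j$ be the distance from $j$ to $\{0,\ldots,k_0-1\}$.

We use the product form of $G$, recalled in the Appendix. It shows that $G(u_0,v)G(v,u')$ equals $G(u_0,u')/\mu(v)$ for $v\in[u_0,u']$, and equals $G(u_0,u')G(u',v)^2\mu(u')$ for $v>u'$. There is a similar expression for $v<u_0$. By Proposition 1, for $v\in J_j$,

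$$m(J_j)G(u_0,v)G(v,u')\le C(4/5)^{\delta_j}G(u_0,u').$$

Hence, for a suitable absolute constant $C_1$,

$$m(J_j)\,\bar p(u_0,v)\,\bar p(v,u')\le Z_j':=C_1k_0^4(9/10)^{\delta_j}\,\bar p(u_0,u').$$

Choose $j$ with probability $Z_j'/Z'$, where $Z'=\sum_jZ_j'\le Ck_0^9G(u_0,u')$. Draw $v$ from $m$ normalized on $J_j$. With probability $m(J_j)\bar p(u_0,v)\bar p(v,u')/Z'_j$, flip the coins for $p_t(u_0,v)$ and $p_{1-t}(v,u')$, and accept if both succeed. A round accepts a point in $\mathrm dv$ with probability $p_t(u_0,v)p_{1-t}(v,u')m(\mathrm dv)/Z'$. So the first accepted point has the required law, and the mean number of rounds is $Z'/p_1(u_0,u')$.

By Theorem 1, $p_1(u_0,u')$ times the expected cost is at most

$$Ck_0^CG(u_0,u')+C\int G(u_0,v)G(v,u')\{k(u_0,v)+\ell_t(u_0,v)+k(v,u')+\ell_{1-t}(v,u')\}^C\,m(\mathrm dv).$$

Moving $u'$ within $y^{-1}(x')$ changes its cell index by at most one, since every cell has positive scale. We may therefore average over $x'$ by integrating this bound against $m(\mathrm du')$. Proposition 3 bounds the result by $C\{D_q(u_0)+\mathrm E[D_q(V)]\}$ for an absolute $q$. In equilibrium both terms have bounded mean, by the proof of Theorem 3(b).

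For other $t$, insert the midpoint and continue in the half containing $t$, until $t$ lies in the middle third of the current interval. This takes at most $C\log\{T/\min(t,T-t)\}$ insertions. In equilibrium the endpoints of each insertion form a stationary pair. □

In particular, a stationary skeleton can be refined by repeated bisection at a universally bounded expected cost per point, as in Lévy's construction of Brownian motion.

## 7. Conclusions

With access to scale and speed, the expected work needed to sample a stationary scalar diffusion is bounded by a constant multiple of the number of values requested. Neither the horizon nor the size or roughness of the coefficients enters the bound. Out of equilibrium, the cost can be large only if the process moves to places with much more mass within reach. Theorem 4 shows that the cells crossed on such a journey must be paid for by any algorithm in this model.

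The upper and lower bounds do not match. We have not optimized the exponent in (7), and we do not know whether $q=1$ is attainable. We also do not know whether the logarithms in Theorems 5 and 6 can be reduced. The proofs rely on two-by-two transfer matrices and apply only to time-homogeneous scalar processes.

## Appendix

Put $\kappa=\sqrt\lambda$, and consider on $\mathcal U$ the system

$$\mathrm df=\kappa g\,\mathrm ds,\qquad\mathrm dg=\kappa f\,\mathrm dm. \tag{9}$$

Its transfer matrix $P=P(u,v)$ takes $(f,g)^\top(u)$ to $(f,g)^\top(v)$ and has determinant one. Picard iteration gives $P=\mathrm{Id}+\sum_{l\ge1}P^{(l)}$. The term $P^{(l)}$ is diagonal for even $l$ and off-diagonal for odd $l$. Each of its two entries is $\kappa^l$ times the mass of $\{u<w_1<\cdots<w_l<v\}$ under an alternating product of $s$ and $m$. In particular, for $J=[u,v]$,

$$|P_{11}-1|,\ |P_{22}-1|\le\exp\{|\lambda|s(J)m(J)\}-1. \tag{10}$$

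We need two further classical facts. First, for $\lambda>0$, (9) has solutions $(\varphi,z_-\varphi)$ and $(\psi,-z_+\psi)$ with $\varphi,\psi,z_\pm>0$, whose second components vanish at the left and right ends of $\mathcal U$ respectively. For $u\le v$,

$$G_\lambda(u,v)=\varphi(u)\psi(v)/w_\lambda,$$

where $w_\lambda=\kappa\varphi\psi(z_-+z_+)$ is constant on $\mathcal U$ (Borodin and Salminen 2002: II.10–11). It follows from (9) that $H_\lambda(u,v)=G_\lambda(u,v)z_+(v)/\kappa$.

Second, $1/(\kappa z_\pm(u))$ are the characteristic functions of the Krein strings on the two sides of $u$. Each has the form $a_0+\int_{[0,\infty)}(\lambda+r)^{-1}\Theta(\mathrm dr)$ with $a_0\ge0$ and $\Theta$ a non-negative measure (Kotani and Watanabe 1982). So $z_\pm(u)$ extend holomorphically, without zeros, to $\mathbf C\setminus(-\infty,0]$, and

$$|\arg z_\pm(u)|\le\tfrac12|\arg\lambda|. \tag{11}$$

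The column $\varphi(1,z_-)^\top$ is propagated to the right by $P$, and the row $\psi(z_+,1)$ is propagated to the left by right multiplication with $P$. Hence, for $u_-\le u\le v\le v_+$,

$$G_\lambda(u,v)=\frac{\{\mathbf e_1^\top P(u_-,u)\mathbf c\}\,\{\mathbf r^\top P(v,v_+)\mathbf e_2\}}{\kappa\;\mathbf r^\top P(u_-,v_+)\mathbf c}, \tag{12}$$

where $\mathbf c=(1,z_-(u_-))^\top$ and $\mathbf r=(z_+(v_+),1)^\top$. For $H_\lambda$, replace $\mathbf e_2$ by $\mathbf e_1/\kappa$.

**Proof of Proposition 1.** Take $\lambda=1$. On a subinterval $J$ of a cell, $P_{11},P_{22}\in[1,3]$, $P_{12}\ge s(J)$ and $P_{21}\ge m(J)$. At the right end of $J$, $z_-$ has the form $(P_{21}+P_{22}z)/(P_{11}+P_{12}z)$ with $z>0$. It is therefore at least $P_{21}/P_{11}\ge m(J)/3$. Similarly, $z_+\ge m(J)/3$ at the left end.

Splitting $J_j$ at $v$ gives $\mu(v)=z_-(v)+z_+(v)\ge m(J_j)/3$. Also $H(u,u_j)=G(u,u_j)z_+(u_j)\ge G(u,v)m(J_j)/3$. Finally, for $u\le v$,

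$$G(u,v)^2\mu(u)\mu(v)=\frac{\varphi(u)\psi(v)}{\varphi(v)\psi(u)} .$$

The function $\varphi/\psi$ is non-decreasing. Across a whole cell it grows by a factor of at least $P_{11}P_{22}=1+P_{12}P_{21}\ge5/4$. There are at least $k(u,v)-2$ whole cells between $u$ and $v$. □

Proposition 2 needs five lemmas. The first two use the sector argument behind Van Vleck's theorem on continued fractions (Wall 1948). Until the proof of Proposition 2, $\lambda\neq0$ and $|\arg\lambda|\le5\pi/6$.

Let $\mathcal K_\vartheta$ be the set of $(f,g)\in\mathbf C^2$ such that $g\bar f$ is zero or has argument in $[-\vartheta,\vartheta]$. Put $\mathcal K=\mathcal K_{5\pi/12}$, $\mathcal K'=\mathcal K_{11\pi/24}$ and $\gamma=\cos(11\pi/24)$. If $(f,g),(f',g')\in\mathcal K'$, the angle between $ff'$ and $gg'$ is at most $11\pi/12$. Therefore

$$|ff'+gg'|\ge\gamma(|ff'|+|gg'|). \tag{13}$$

Call a matrix *admissible* if it is the transfer matrix of (9) for some pair of finite, non-negative, atomless measures on an interval. Products of admissible matrices are admissible. So are transposes, by reversing the interval and exchanging the measures. Since

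$$\mathrm d(g\bar f)=\kappa|f|^2\mathrm dm+\bar\kappa|g|^2\mathrm ds, \tag{14}$$

an admissible matrix preserves $\mathcal K_\vartheta$ for $5\pi/12\le\vartheta<\pi/2$. In particular, its rows and columns lie in $\mathcal K$. By (11) and (13), the denominator of (12) does not vanish. Thus (12) continues $F$ holomorphically to our sector.

**Lemma 1.** *Let $\Pi=\Pi_n\cdots\Pi_1$ be a product of admissible matrices. Form $\Pi(\xi)$ by multiplying the $(p,q)$ entry of each $\Pi_i$ by $1+\xi_i^{pq}$, and put $\|\xi\|=\sum_i\max_{p,q}|\xi_i^{pq}|$. There is an absolute $c_0>0$ such that, for $\|\xi\|\le c_0$, the matrix $\Pi(\xi)$ and its transpose map $\mathcal K$ into $\mathcal K'$, and*

$$|\mathbf r^\top\{\Pi(\xi)-\Pi\}\mathbf c|\le C\|\xi\|\,|\mathbf r^\top\Pi\mathbf c|\le\tfrac12|\mathbf r^\top\Pi\mathbf c|\qquad(\mathbf r,\mathbf c\in\mathcal K).$$

*Proof.* Put $\epsilon_i=\max_{p,q}|\xi_i^{pq}|$, and take a vector in $\mathcal K_\vartheta$ with $5\pi/12\le\vartheta\le11\pi/24$. By (13), perturbing $\Pi_i$ multiplies each coordinate of its image by $1+O(\epsilon_i)$. The perturbed image thus lies in $\mathcal K_{\vartheta+C\epsilon_i}$. Induction proves the first claim for small $c_0$, and the same argument applies to transposes.

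Now perturb $\Pi_1,\Pi_2,\ldots$ in turn. At the $i$th step, the vector whose coordinates change is paired with $(\Pi_n\cdots\Pi_{i+1})^\top\mathbf r\in\mathcal K$. By (13), the pairing is multiplied by $1+O(\epsilon_i)$. □

**Lemma 2.** *There is an absolute $n_0$ with the following property. Let $|\lambda|\ge1$, and let $P$ be the transfer matrix across $n\ge n_0$ cells. Let $\tilde P$ have rows in $\mathcal K'$, with $|\det\tilde P|\le2$ and $|\tilde P_{pq}|\ge|P_{pq}|/3$. For non-zero $\mathbf c,\mathbf c'\in\mathcal K'$, put $(f,g)^\top=\tilde P\mathbf c$ and $(f',g')^\top=\tilde P\mathbf c'$. Then these four numbers are non-zero, and $g/f=(g'/f')(1+O(e^{-cn}))$.*

*Proof.* For a solution of (9) starting in $\mathcal K$, the quantity $E=\operatorname{Re}(g\bar f)$ is non-decreasing by (14). Each cell begins with an interval $J$ such that $|\lambda|s(J)m(J)=1/16$. On $J$, (10) and (13) show that $|f|$ and $|g|$ are at least $\gamma/2$ times their initial values $|f_0|$ and $|g_0|$. So $E$ increases on $J$ by at least

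$$c|\kappa|\{|f_0|^2m(J)+|g_0|^2s(J)\}\ge\tfrac c2|f_0g_0| .$$

Thus each cell multiplies $E$ by at least $1+c$. Starting from $(1,r)$ with $r>0$, we get

$$(1+c)^n\le r^{-1}(|P_{11}|+r|P_{12}|)(|P_{21}|+r|P_{22}|).$$

The infimum over $r$ of the right side is $(|P_{11}P_{22}|^{1/2}+|P_{12}P_{21}|^{1/2})^2$. Since $\det P=1$, both products exceed $e^{cn}$ in modulus for $n\ge n_0$.

For the vectors in the statement, (13) now shows that all four coordinates are non-zero, and that

$$|fg'|\ge\gamma^2\big(|\tilde P_{11}\tilde P_{22}|\,|\mathbf c_1\mathbf c_2'|+|\tilde P_{12}\tilde P_{21}|\,|\mathbf c_2\mathbf c_1'|\big).$$

On the other hand, $|fg'-gf'|\le2(|\mathbf c_1\mathbf c_2'|+|\mathbf c_2\mathbf c_1'|)$. Hence $|fg'-gf'|\le Ce^{-cn}|fg'|$. □

**Lemma 3.** *If $|\lambda|\ge1$ and $|\arg\lambda|\le3\pi/4$, then $|F'(\lambda)/F(\lambda)|\le Ck|\lambda|^{-1/2}$.*

*Proof.* By (2) and the Cauchy–Schwarz inequality, $[u,v]$ can be cut into at most $Ck|\lambda|^{1/2}$ intervals $J$ with $|\lambda|s(J)m(J)\le1/16$. The disc with centre $\lambda$ and radius $|\lambda|/4$ lies in our sector. On it, $F$ is the product of the following factors:

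- the diagonal value $1/\{\kappa(z_-(u)+z_+(u))\}$;
- for each interval $J$, the ratio $1/\{P_{22}(1+z_+P_{12}/P_{22})\}$ of the end values of $\psi$, with $z_+$ taken at the right end;
- in the case of $H$, the factor $z_+(v)/\kappa$.

By (10), $|P_{22}-1|<1/2$. By (11), and because the columns of $P$ lie in $\mathcal K$, the number $z_+P_{12}/P_{22}$ is zero or has argument at most $5\pi/6$ in modulus. So each factor has a holomorphic logarithm on the disc, with imaginary part bounded by an absolute constant. The derivative of such a function at the centre is at most $C/|\lambda|$. Sum over the factors. □

**Lemma 4.** *Let $\Psi$ be holomorphic near the ball $\|\xi\|\le c_0$ and bounded by $B$ on it. Let $\hat\xi$ have mean $\xi^*$ and satisfy $\|\hat\xi\|\le\theta c_0$, where $0<\theta\le1/6$. From two evaluations of $\Psi$ and, on average, two copies of $\hat\xi$, we can form an unbiased estimator of $\Psi(\xi^*)$ whose error is at most $11\theta B$.*

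*Proof.* Draw $l\ge1$ with probability $2^{-l}$, independent copies $\hat\xi_1,\ldots,\hat\xi_l$, and independent uniform points $\omega_1,\ldots,\omega_l$ of the unit circle. Return

$$\Psi(0)+\frac{(2l\theta)^l}{l!}\;\bar\omega_1\cdots\bar\omega_l\;\Psi\Big(\frac1{l\theta}\sum_{i\le l}\omega_i\hat\xi_i\Big).$$

Averaging over the $\omega_i$ extracts the Taylor coefficient of $\omega_1\cdots\omega_l$. This turns the second term into $2^l\,\mathrm D^l\Psi(0)[\hat\xi_1,\ldots,\hat\xi_l]/l!$. Averaging over the $\hat\xi_i$ and over $l$ gives $\Psi(\xi^*)-\Psi(0)$. The second term is bounded by $(2e\theta)^lB\le2e\theta B$, and hence so is its mean. □

A *mesh of precision $\nu$* divides each cell under consideration into pieces, with $u$ and $v$ among the division points. Each piece carries:

- reference measures $s^\circ$ and $m^\circ$, of known masses $a$ and $b$, from which we can draw;
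- computable densities $\mathrm ds/\mathrm ds^\circ$ and $\mathrm dm/\mathrm dm^\circ$;
- a number $\eta\ge ab$ such that both densities are within $\eta$ of one.

In each cell the numbers $\eta$ must add up to at most $1/\nu$.

Under (P1), cut each cell into $\nu$ pieces of equal mass, cut also at $u$ and $v$, and take $s^\circ=s$, $m^\circ=m$ and $\eta=ab$. The bound on the sum follows from (2). A draw from $s$ is obtained by applying $M\circ s^{-1}$ to a uniform value in the range of $S$ on the piece.

**Lemma 5.** *For $|\lambda|\ge1$ and $0<\delta\le1/2$, there is an unbiased estimator of $F(\lambda)$ with error at most $\delta|F(\lambda)|$ and expected cost at most $C|\lambda|\delta^{-1}(k+\log(1/\delta))^2$. There is also a deterministic approximation with the same error and cost bounds.*

*Proof.* *One piece.* Assign to a piece the admissible matrix

$$\Pi_i=\begin{pmatrix}1&0\\\kappa b&1\end{pmatrix}\begin{pmatrix}1&\kappa a\\0&1\end{pmatrix}=\begin{pmatrix}1&\kappa a\\\kappa b&1+\lambda ab\end{pmatrix},$$

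and suppose that $|\lambda|\eta\le1/16$. To estimate an entry of $P^{(l)}$ without bias, draw $l$ independent points from the appropriate normalized reference measures. Multiply the indicator that they are in order by $\kappa^l$, the masses and the densities. Call the resulting matrix $\hat P^{(l)}$.

Now draw $l\ge1$ with probability $2^{-l}$, and form

$$\mathrm{Id}+\hat P^{(1)}+2^l(\hat P^{(2l)}+\hat P^{(2l+1)}).$$

This is unbiased for the transfer matrix of the piece and has bounded expected cost. The densities are at most two. So the entries of the last term are at most $2(8|\lambda|ab)^l$ times $1$, $|\kappa|a$ or $|\kappa|b$, according to their position. Hence the estimator is $\Pi_i$ with its entries multiplied by factors $1+\hat\xi_i^{pq}$, where $|\hat\xi_i^{pq}|\le C|\lambda|\eta$. If an entry of $\Pi_i$ vanishes, so does that of the estimator, and we set $\hat\xi_i^{pq}=0$.

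*Truncation.* In (12), place $u_-$ and $v_+$ exactly $n\ge n_0$ whole cells beyond the cells of $u$ and $v$, and replace $\mathbf c$ and $\mathbf r$ by $(1,1)^\top$. Call the result $F_n$.

Given $\theta\le1/6$, put a mesh of precision $\lceil C|\lambda|(k+n)/\theta\rceil$ on the cells used by $F_{n+1}$. For large $C$ we have $|\lambda|\eta\le1/16$ on every piece and $\|\hat\xi\|\le\theta c_0$. Define $F_n(\xi)$ and $F_{n+1}(\xi)$ by replacing the transfer matrices with the perturbed products of Lemma 1. At $\xi^*=\mathrm E[\hat\xi]$ they equal $F_n$ and $F_{n+1}$. By Lemma 1 they are holomorphic near $\|\xi\|\le c_0$. On that ball $|F_n(\xi)|\le C|F_n|$, and $F_n(0)=F_n(1+O(\theta))$.

Since $|\lambda|ab\le1$, every perturbed product has determinant $1+O(\|\xi\|)$. We take $c_0$ small enough for its modulus to lie in $[1/2,2]$. Lemma 1, used at $\xi$ and at $\xi^*$, then shows that the perturbed products over the two buffers of $n$ cells satisfy the hypotheses of Lemma 2.

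Passing from $F_n(\xi)$ to $F_{n+1}(\xi)$ replaces the two boundary vectors by other non-zero vectors of $\mathcal K'$. Make the replacements one at a time. By Lemma 2, the vector at the inner end of the buffer changes by a scalar, which cancels in (12), and by coordinatewise factors $1+O(e^{-cn})$. This vector and those paired with it lie in $\mathcal K'$, by Lemma 1. So (13) gives $F_{n+1}(\xi)=F_n(\xi)(1+O(e^{-cn}))$.

The same argument, with the true matrices and boundary vectors, gives $F(\lambda)=F_n(1+O(e^{-cn}))$. After increasing $n_0$, we have on the ball

$$|F_n(\xi)|\le C|F(\lambda)|,\qquad|F_{n+1}(\xi)-F_n(\xi)|\le Ce^{-c_1n}|F(\lambda)|,$$

with an absolute $c_1>0$.

*The estimator.* Put $n_1=n_0+\lceil C\log(1/\delta)\rceil$, and write

$$F(\lambda)=F_{n_1}+\sum_{n\ge n_1}(F_{n+1}-F_n).$$

Estimate the first term by Lemma 4 with $\theta=c\delta$. For the sum, choose one $n\ge n_1$ with probability proportional to $e^{-c_1n}$, estimate that term by Lemma 4 with $\theta=1/6$, and divide by the probability. This second estimator is bounded by $Ce^{-c_1n_1}|F(\lambda)|$. For suitable constants the total error is at most $\delta|F(\lambda)|$.

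The expected cost at level $n$ is proportional to the number of pieces, which is $O(|\lambda|(k+n)^2/\theta)$. This gives the cost bound. The deterministic approximation is $F_{n_1}(0)$. □

**Proof of Proposition 2.** *The contour.* Put $R=C_2k^4$, with $C_2\ge1$ a large absolute constant, and define

$$\rho(w)=\sqrt{R^2+w^2}-R,\qquad\lambda(w)=3-\rho(w)+\mathrm iw .$$

For real $w$ we have $(|w|-R)^+\le\rho(w)\le\min\{|w|,w^2/(2R)\}$. In the strip $|\operatorname{Im}w|\le1/4$ the function $\lambda(w)$ is holomorphic, and $|\lambda'(w)|\le2$ because $\operatorname{Re}(R^2+w^2)\ge|w|^2$.

Let $\lambda$ be within $1/2$ of a point $3-r+\mathrm iw$, with $w$ real and $0\le r\le\rho(w)$. Then $\operatorname{Re}\lambda+|\operatorname{Im}\lambda|>2$, so Lemma 3 applies at $\lambda$ and at all points to its right. We claim that

$$|F(\lambda)|\le F(1)\exp\{(1-\operatorname{Re}\lambda)^+/6\}.$$

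For $\operatorname{Re}\lambda\ge1$ this holds because $F$ is the Laplace transform of a non-negative function. Otherwise $\rho(w)>3/2$, so $|\operatorname{Im}\lambda|\ge\sqrt{3R}-1/2\ge\sqrt R$. On the horizontal segment from $1+\mathrm i\operatorname{Im}\lambda$ to $\lambda$, Lemma 3 then gives $|F'/F|\le CkR^{-1/4}\le1/6$. This proves the claim. Consequently

$$|e^{\lambda t}F(\lambda)|\le CF(1)e^{-r/12}\qquad(1/4\le t\le2). \tag{15}$$

As a function of $t>0$, $h$ is continuous; for $Q_t$ this follows from Scheffé's lemma. Its twice iterated integral has transform $F(\lambda)/\lambda^2$, whose inversion integral on $\operatorname{Re}\lambda=3$ converges absolutely. By (15) we may move the contour to the hyperbola and then differentiate twice in $t$. This gives

$$h=\int_{\mathbf R}\chi(w)\,\mathrm dw,\qquad\chi(w)=\frac{e^{t\lambda(w)}F(\lambda(w))\lambda'(w)}{2\pi\mathrm i},$$

where

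$$|\chi(w)|\le CF(1)\exp\{-(|\operatorname{Re}w|-R)^+/12\}\qquad(|\operatorname{Im}w|\le1/4). \tag{16}$$

Thus $h\le Ck^4F(1)$. Part (a) follows from the deterministic approximation in Lemma 5, with $\lambda=1$ and $\delta=1/3$, multiplied by $\frac32C_0k^4$.

*The quadrature.* Let $U$ be uniform on $[0,1]$, and put $w_i=\Delta(i+U)$ for $i\in\mathbf Z$. The sum $\Delta\sum_i\chi(w_i)$ has mean $h$.

Suppose that a function is holomorphic in $|\operatorname{Im}w|<a$, tends to zero uniformly there, and has $L^1$ norm at most $B$ on horizontal lines. Then the trapezoidal rule with step $\Delta$ has error at most $2B/(e^{2\pi a/\Delta}-1)$ (Trefethen and Weideman 2014: Theorem 5.1). By (16), the choice $\Delta=c/\log(2R/\varepsilon)\le1$ makes our error at most $\varepsilon F(1)/4$ for every $U$.

Put $i_1=\lceil\{R+C\log(1/\varepsilon)\}/\Delta\rceil$. Estimate every term with $|i|\le i_1$ by Lemma 5 with $\delta=c\varepsilon/R$. Since $\Delta\sum_i|\chi(w_i)|\le CRF(1)$, these errors add up to at most $\varepsilon F(1)/4$.

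Among the indices $|i|>i_1$, choose one with probability proportional to $e^{-\Delta|i|/12}$. Estimate its term with $\delta=1/2$, and divide by the probability. By (16), the result, and hence its mean, has modulus at most $CF(1)e^{-(\Delta i_1-R)/12}\le\varepsilon F(1)/4$.

The real part of the total is unbiased for $h$ and has error at most $\varepsilon F(1)$. Since $|\lambda(w)|\le3+2|w|$, Lemma 5 gives the stated expected cost. □

**Proof of Proposition 3.** By Proposition 1, $\int_{J_j}\mu^{-1}\mathrm dm\le3$ for every $j$. Together with (5) and the inequality $\frac12\log\frac54>\frac1{10}$, this gives

$$\mathrm E\big[e^{k(u,V)/10-W/2}\big]\le\int\frac{(4/5)^{k(u,v)/2-1}e^{k(u,v)/10}}{\mu(v)}\,m(\mathrm dv)\le C. \tag{17}$$

This proves the first assertion. Define

$$d(u,v)=k(u,v)+|\log\{\mu(v)/\mu(u)\}|,$$

which is symmetric and satisfies the triangle inequality. Since $k/10+|W|/2=(k/10-W/2)+W^+$, inequality (17) implies

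$$\mathrm E[d(u,V)^q]\le C_qD_q(u). \tag{18}$$

Next we bound $p_t(u,v)$ from below. Write $k=k(u,v)$ and $\mathcal L(\lambda)=\mathrm E_u[e^{-\lambda\tau_v}]$. For $\lambda\ge1$, Lemma 3 and $G_\lambda(v,v)\le G(v,v)$ give $\mathcal L(\lambda)\ge\mathcal L(1)e^{-Ck\sqrt\lambda}$. Also

$$\mathcal L(\lambda)\le\mathrm P_u[\tau_v<t]+e^{-(\lambda-1)t}\mathcal L(1).$$

Taking $\lambda$ to be a large absolute multiple of $k^2$, we obtain $\mathrm P_u[\tau_v<t]\ge e^{-Ck^2}\mathcal L(1)$. By (3) and the monotonicity of $p_t(v,v)$,

$$p_t(u,v)\ge e^{-Ck^2}G(u,v)\,\mu(v)\,p_t(v,v). \tag{19}$$

Let $V'$ have law $p_{t/2}(v,w)m(\mathrm dw)$, so that $p_t(v,v)=\mathrm E[p_{t/2}(v,V')]$. Put $\bar d(v)=\mathrm E[d(v,V')]$. The function $g_0(w)=e^{-k(v,w)}/\{4\mu(w)\}$ has integral at most one. Hence $p_{t/2}(v,V')<g_0(V')/4$ with probability at most $1/4$. By Markov's inequality, $d(v,V')>4\bar d(v)$ with probability at most $1/4$. Since $\mu(v)g_0(w)\ge e^{-d(v,w)}/4$, we conclude that

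$$\mu(v)\,p_t(v,v)\ge e^{-4\bar d(v)}/32 .$$

With (19) this gives $\ell_t(u,v)\le Ck(u,v)^2+4\bar d(v)$.

Finally, take $v=V$. The unconditional density of $V'$ is $\int_0^\infty e^{-r}p_{r+t/2}(u,\cdot)\,\mathrm dr\le e^{1/2}G(u,\cdot)$. By Jensen's inequality and the triangle inequality,

$$\mathrm E[\bar d(V)^q]\le\mathrm E[\{d(u,V)+d(u,V')\}^q]\le C_q\,\mathrm E[d(u,V)^q].$$

Since $d\ge1$, the second assertion follows from (18) with exponent $2q$. □
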